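# Safe Lexicographic Linear Bandits When the Baseline Is Not Dominated

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe lexicographic linear bandits, a learner optimizes $m$ ranked objectives while keeping every cumulative reward above a $(1-\alpha)$ fraction of a baseline's. The existing regret bound assumes that the optimal arm is at least as good as the baseline on every objective in every round. We remove this assumption. We give one algorithm that sharpens the existing bound when the assumption holds, and has sublinear regret whenever the optimal policy itself satisfies the constraint.

With three or more objectives, the worst-case price of safety is $e^{\Theta(1/\alpha)}$ if the optimal policy beats the baseline only cumulatively. The regret is $T^{1-\Theta(\alpha)}$ if that policy is merely feasible. Our exponents are explicit, and our lower bounds converge to them as $m$ grows. Neither effect occurs with two objectives. We also improve the known bound for stage-wise constraints.

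## 1 Introduction

A stochastic linear bandit asks a learner to choose, in each of $T$ rounds, an arm whose mean reward is linear in a $d$-dimensional feature vector. Confidence-based methods solve this problem with regret $\widetilde O(d\sqrt T)$ [Dani et al., 2008; Abbasi-Yadkori et al., 2011].

Applications often add two requirements. First, there may be several objectives of unequal importance, which leads to lexicographic bandits [Hüyük and Tekin, 2021; Xue et al., 2025]. Second, the learner may have to stay close to a policy already in use, which leads to conservative bandits [Wu et al., 2016; Kazerouni et al., 2017].

Xue et al. [2026] combined the two. Under cumulative constraints, their Theorem 1 bounds the regret on objective $i$ by
$$\widetilde O\Big(W_i\,d\sqrt T+\frac{d^2\Delta_u}{\varepsilon(\varepsilon+\Delta_\ell)}\Big),\qquad W_i=1+w+\dots+w^{i-1}.\tag{1}$$
Here $w$ measures the conflict between objectives, and $\varepsilon=\alpha\mu_\ell$, where $\mu_\ell$ is a lower bound on the baseline's rewards. The optimal arm must exceed the baseline by an amount in $[\Delta_\ell,\Delta_u]$, with $\Delta_\ell\ge0$, on every objective in every round.

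This condition is restrictive, because a lexicographic optimum gives up lower objectives for higher ones. The condition fails as soon as the most effective treatment is less comfortable than the standard one for a single patient. A cumulative constraint tolerates such rounds. ***What regret is attainable when the optimal policy is safe but does not dominate the baseline round by round?***

Our contributions are as follows.

- **Cumulative constraints.** We give LexPace-C, which is safe on every instance and adapts to four levels of comparison with the baseline (Theorem 1). At the strongest level it sharpens (1). At the weakest it needs only that the optimal policy satisfy the constraint.
- **Sharp exponents.** Under cumulative dominance, its additive cost is $(1+1/w)^{w\Delta_u/\varepsilon}$ up to polynomial factors. Under feasibility alone, its regret grows as $T^\beta$ for an explicit $\beta<1$. Neither exponent can be reduced uniformly in $m$ (Theorem 3). Both effects appear at $m=3$ and are absent at $m=2$ (Proposition 1).
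- **Per-round dominance.** The worst-case additive term in (1) is necessary already for two objectives (Theorem 4).
- **Stage-wise constraints.** The same arm selection rule gives regret $\widetilde O(W_id\sqrt T+d^2/\varepsilon^2)$ (Theorem 2). The previous leading term was $W_id^{3/2}\sqrt T$.

Appendix A discusses related work and the ideas we borrow.

## 2 Problem Setting

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|x\|_V=(x^\top Vx)^{1/2}$ and $W_0=0$. A maximum over the empty set is $0$. The notation $\widetilde O$ hides logarithms of $T,m,d,1/\varepsilon,1/\delta$ and polynomial factors in the constants $B,\sigma$ below.

**Model.** Let $T\ge16$ and $\alpha\in(0,1)$. In round $t$ the learner sees a compact arm set $\mathcal X_t\subset\mathbb R^d$, a baseline arm $b_t\in\mathcal X_t$, and the baseline's mean rewards. These may depend on earlier rounds. It plays $x_t\in\mathcal X_t$ and observes $y_t^i=\mu^i(x_t)+\eta_t^i$ for each $i\in[m]$, where $\mu^i(x)=\langle\theta_*^i,x\rangle$ and $\theta_*^i$ is unknown.

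Let $x_t^*$ maximize $(\mu^1,\dots,\mu^m)$ over $\mathcal X_t$ in lexicographic order. The *gap* and the *advantage* of an arm are
$$g_t^i(x)=\mu^i(x_t^*)-\mu^i(x),\qquad a_t^i(x)=\mu^i(x)-\mu^i(b_t).$$
The regret is $R^i(T)=\sum_{t\le T}g_t^i(x_t)$. We put $\Delta_t^i=g_t^i(b_t)$ and $\varepsilon_t^i=\alpha\mu^i(b_t)$.

**Definition 1 (Safety).** The *cumulative constraint* is $\sum_{s\le t}(\varepsilon_s^i+a_s^i(x_s))\ge0$ for all $t,i$. The *stage-wise constraint* is $\varepsilon_t^i+a_t^i(x_t)\ge0$ for all $t,i$.

**Assumption 1.** Given the past and $x_t$, each $\eta_t^i$ is centered and $\sigma$-sub-Gaussian.

**Assumption 2.** We have $\|\theta_*^i\|\le B$, and $\|x\|\le1$ for every arm.

**Assumption 3.** For all $t,i$, we have $\mu^i(b_t)\ge\mu_\ell>0$ and $\Delta_t^i\le\Delta_u$, where $0<\Delta_u\le2B$.

**Assumption 4.** There is $w>0$ such that $-g_t^i(x)\le w\max_{j<i}g_t^j(x)$ for all $t,i$ and $x\in\mathcal X_t$.

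These are the assumptions of Xue et al. [2026] without the lower bound on $\Delta_t^i$. The learner knows $\sigma,B,\mu_\ell,\Delta_u,w$. Note that $\varepsilon\le\varepsilon_t^i\le B$. Applying Assumption 4 to $b_t$ gives
$$-w\Delta_u\le\Delta_t^i\le\Delta_u.\tag{2}$$

**Definition 2 (Comparison with the Baseline).** Let $S_t^i=\sum_{s\le t}(\varepsilon_s^i+\Delta_s^i)$ be the *surplus* of the optimal policy. Each condition below is required for all $t,i$, however the learner plays.

- **(C1) Per-round dominance:** $\Delta_t^i\ge0$.
- **(C2) Dominance in expectation:** $\mathbb E[\Delta_t^i\mid\text{rounds }1,\dots,t-1]\ge0$.
- **(C3) Cumulative dominance:** $\sum_{s\le t}\Delta_s^i\ge0$.
- **(C4) Feasibility:** $S_t^i\ge0$.

The bound (1) assumes (C1), which implies the other three. Condition (C2) covers independent random contexts on which the optimal policy is better on average. Condition (C4) says only that the comparator in the regret obeys the learner's constraint.

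## 3 Algorithms

Our algorithms share an estimator and a set of candidate arms.

**Estimation.** With $\phi_s=x_s-b_s$, let
$$V_t=4I+\sum_{s<t}\phi_s\phi_s^\top,\qquad \hat\theta_t^i=V_t^{-1}\sum_{s<t}\phi_s\big(y_s^i-\mu^i(b_s)\big),$$
$$c=\sigma\sqrt{d\log(1+T/d)+2\log(2m/\delta)}+2B,\qquad\Gamma=2c^2d\log(1+T/d)=\widetilde O(d^2).$$
The *width* of an arm is $r_t(x)=c\|x-b_t\|_{V_t^{-1}}$. The confidence bounds $\overline a_t^i(x)$ and $\underline a_t^i(x)$ on its advantage are $\langle\hat\theta_t^i,x-b_t\rangle\pm r_t(x)$.

**Arm Selection.** The set $\mathcal C_t$ of *candidates* consists of the arms $x$ such that
$$\underline a_t^i(y)-\overline a_t^i(x)\le w\max_{j<i}\big(\overline a_t^j(x)-\underline a_t^j(y)\big)\quad\text{for all }y\in\mathcal X_t,\ i\in[m].\tag{3}$$
The candidates that might dominate the baseline form
$$\mathcal Q_t=\{x\in\mathcal C_t:\overline a_t^i(x)\ge0\text{ for all }i\}.$$
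Both sets are compact. The *widest* arm of a set maximizes $r_t$ over it, and is taken to be $b_t$ if the set is empty.

### 3.1 Paced Exploration for Cumulative Safety

Playing the baseline forgoes surplus that the optimal policy may later spend. The learner must then miss some of the spending rounds, and in doing so it may forgo surplus on another objective. LexPace-C controls this cascade by acting cautiously on a random, slowly decreasing fraction of the rounds, before its budget runs out.

**Initialization.** The two main quantities are
$$\Psi=\Big(1+\frac1w\Big)^{w\Delta_u/\varepsilon},\qquad
\beta=\max\Bigg\{\frac12,\ \frac{\log(1+1/w)}{\log\frac{(1+w)\Delta_u}{w\Delta_u-\varepsilon}}\Bigg\},\tag{4}$$
with $\beta=1/2$ if $w\Delta_u\le\varepsilon$. The auxiliary constants are
$$\zeta=1/\log T,\quad \xi=\zeta\varepsilon/2,\quad\bar\beta=\zeta+(1-\zeta)\beta,\quad\iota=\log(4mT^2/\delta),$$
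$$H=(4W_m+2)\sqrt\Gamma+3B\sqrt\iota+4B,$$
$$\tau_1=(6H/\xi)^2,\quad\tau_2=6B\tau_1/\xi,\quad\tau_2'=\tau_2\Psi^{1/(1-\zeta)},\quad\tau_3=6B\tau_2'/\xi.$$
The concave function
$$f(t)=t\Big(1-\frac{\log(t/\tau_2)}{1+\log(\tau_2'/\tau_2)}\Big)$$
has its maximum at $\tau_2'$. The algorithm has three stages, with *schedules*
$$N_1(t)=\min\{t,\tau_1\},\quad N_2(t)=\min\{t,f(\min\{t,\tau_2'\})\},\quad N_3(t)=\min\{t,\tau_3^{1-\bar\beta}t^{\bar\beta}\}.$$
Each $N_k$ is concave and equals $t$ on $[0,\tau_k]$. Almost everywhere, $0\le N_1'\le N_2'\le N_3'\le1$. Finally, let $D_k(t)=3BN_k(t)+2H\sqrt t$ for $k=1,2$, and let $D_3=\infty$.

**Main Loop.** The variable $Y_t^i$ is a lower confidence bound on the learner's surplus.

> **Algorithm 1: LexPace-C**
>
> Set $k=1$ and $Y_0^i=0$. For $t=1,\dots,T$:
> 1. Draw $I_t\sim\mathrm{Bernoulli}(q_t)$, where $q_t=N_k(t)-N_k(t-1)$.
> 2. If $I_t=0$, propose the widest arm of $\mathcal C_t$. Otherwise propose the arm returned by RESERVE. Call the proposal $x$.
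> 3. If $Y_{t-1}^i+\varepsilon_t^i+\underline a_t^i(x)\ge\max\{0,\varepsilon t-D_k(t)\}$ for all $i$, play $x_t=x$.
> 4. Otherwise *reject* $x$: play $x_t=b_t$, reset the counters of RESERVE, and use stage $\min\{k+1,3\}$ from the next round.
> 5. Set $Y_t^i=Y_{t-1}^i+\varepsilon_t^i+\underline a_t^i(x_t)$ and update the estimator.

**Cautious Rounds.** RESERVE explores while losing at most $\xi$ per call, on average, relative to the baseline.

> **Algorithm 2: RESERVE**
>
> 1. Let $z_t$ be the widest arm of $\mathcal Q_t$. The *level* of the call is the least integer $l\ge0$ with $2r_t(z_t)\le2^l\xi$.
> 2. The call is *funded* if $l\ge1$ and some $v_t\in\mathcal Q_t$ has $\underline a_t^i(v_t)\ge2^l\xi$ for all $i$. Otherwise it is *unfunded*.
> 3. Let $n$ count the calls with this level and this status since the last reset, including the present call.
> 4. A funded call returns $v_t$ if $n$ is odd, and $z_t$ if $n$ is even.
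> 5. An unfunded call returns $z_t$ if $2^l$ divides $n$, and $b_t$ otherwise.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-\delta$, LexPace-C satisfies the cumulative constraint. On the same event, if a condition in the table holds, then for every $i\in[m]$,*
$$R^i(T)\le\widetilde O\big(W_i\,d\sqrt T+P^i\big).$$

| Condition | Price of safety $P^i$ |
|---|---|
| (C1) | $\kappa^id^2/\varepsilon$, where $\kappa^i=\max_t\dfrac{\Delta_t^i}{\varepsilon+\min_j\Delta_t^j}$ |
| (C2) | $(W_md)^2\varepsilon^{-2}$ |
| (C3) | $(W_md)^2\varepsilon^{-3}\,\Psi$ |
| (C4) | $W_md\,\varepsilon^{-3}\,T^\beta$ |

*The algorithm is not told which condition holds.*

**Remark 1.** Under the hypotheses of (1), we have $\kappa^i\le\Delta_u/(\varepsilon+\Delta_\ell)$. So the first row is never worse than (1), up to logarithms, and it holds with the trivial input $\Delta_u=2B$. If the gaps vary over time but are comparable across objectives within each round, the row gives $d^2/\varepsilon$, while (1) can give $d^2/\varepsilon^2$.

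Xue et al. [2026] count baseline rounds by invoking Theorem 5 of Kazerouni et al. [2017]. That theorem concerns optimistic arms, which a lexicographic filter need not return. Our proof does not use this step.

**Remark 2.** The other rows cover instances to which (1) does not apply. Under (C2) and (C3), the leading term is unchanged and the price is polylogarithmic in $T$. For a numerical example, $w=1$, $\Delta_u=1/2$ and $\varepsilon=1/20$ give $\Psi=2^{10}$ and $\beta\approx0.87$.

The cascade needs two objectives on which the optimum can fall behind the baseline. Since $\Delta_t^1\ge0$ always, it cannot occur when $m=2$.

**Proposition 1.** *Let $m=2$ and let Assumptions 1–4 hold. There is an algorithm that, with probability at least $1-\delta$, satisfies the cumulative constraint and has regret $\widetilde O(W_id\sqrt T+(W_2d)^2\varepsilon^{-4})$ under (C3). Under (C4), the bound increases by $\widetilde O(W_2d\sqrt T/\varepsilon)$.*

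### 3.2 Scaled Exploration for Stage-Wise Safety

Our second algorithm, LexScale-S, takes the widest arm $z_t$ of $\mathcal Q_t$ and plays
$$x_t=b_t+\lambda_t(z_t-b_t),\qquad\lambda_t=\min\{1,\varepsilon/(2r_t(z_t))\}.$$

**Theorem 2.** *Suppose Assumptions 1–4 and (C1) hold and every $\mathcal X_t$ is convex. With probability at least $1-\delta$, LexScale-S satisfies the stage-wise constraint, and for every $i$,*
$$R^i(T)\le4W_i\sqrt{\Gamma T}+4\Gamma(\Delta_u+\varepsilon)/\varepsilon^2.$$

**Remark 3.** The bound displayed in Theorem 2 of Xue et al. [2026] has leading term $W_id^{3/2}\sqrt T$. Its count of conservative rounds contains a term of order $d^3\varepsilon^{-2}(\varepsilon+\Delta_\ell)^{-2}$. Ours are $W_id\sqrt T$ and $d^2\varepsilon^{-2}$. The scaling step follows Hutchinson et al. [2024].

## 4 Lower Bounds

An algorithm is *$\delta$-safe* if it satisfies the cumulative constraint with probability at least $1-\delta$ on every instance that obeys Assumptions 1–4 and the condition under discussion. All instances in this section have $B=5$, independent $\mathcal N(0,\sigma^2)$ noise, and arm sets fixed in advance.

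For $m\ge3$ and $0<u<m-2$, let $\varrho(u)>1$ be the solution of $\sum_{l=1}^{m-2}\varrho^{-l}=u$.

**Theorem 3.** *Let $m\ge3$, $d=m+1$, $\mu_\ell+\Delta_u\le1$ and $w\Delta_u\le1$. Fix $v\in(0,w]$ with $v<m-2$. There are instances with two arms per round on which every $\delta$-safe algorithm obeys the following bounds with probability at least $1-2\delta$.*

*(a) Under (C4), if $\varepsilon<v\Delta_u$, then $R^1(T)\ge c_0T^{\beta_m}$. Here $c_0>0$ does not depend on $T$, and*
$$\beta_m=\log\varrho(v)\Big/\log\varrho\Big(\frac{v\Delta_u-\varepsilon}{\Delta_u+\varepsilon}\Big).$$

*(b) Under (C3), as $\alpha\to0$ with the other parameters fixed, $R^1(T)\ge e^{(\chi_m-o(1))\Delta_u/\varepsilon}$ for all $T\ge e^{(\chi_m+o(1))\Delta_u/\varepsilon}$. Here*
$$\chi_m=v\Big(\frac{\varrho(v)}{1+1/v}\Big)^{m-2}\log\varrho(v)>0.$$

*For $v=w$ and $m\to\infty$, we have $\max\{1/2,\beta_m\}\to\beta$ and $\chi_m\to w\log(1+1/w)$.*

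**Remark 4.** Since $\varrho$ is smooth, $\beta_m=1-O(\alpha)$ as $\alpha\to0$, while (4) gives $\beta=1-\Omega(\alpha)$. So for each $m\ge3$, the optimal regret is $T^{1-\Theta(\alpha)}$ under (C4), and the optimal price is $e^{\Theta(1/\alpha)}$ under (C3).

For guarantees valid for all $m$, the exponents are exact. The constant in $\log\Psi=w\log(1+1/w)\,\Delta_u/\varepsilon$ cannot be reduced. Nor can $\beta$ when it exceeds $1/2$, the usual limit for bandit regret.

**Theorem 4.** *Let $m=2$, $d\ge3$ and $0\le\Delta_\ell\le\Delta_u\le1-\mu_\ell$. Put $\gamma=\varepsilon+\Delta_\ell$, and suppose $\gamma\le\min\{1/8,\sigma(d-2)/16\}$ and $T\ge\sigma^2d^2/(\varepsilon\gamma)$. For every $\delta$-safe algorithm there is an instance satisfying (C1), with a fixed arm set and baseline gaps $(\Delta_u,\Delta_\ell)$, on which*
$$R^1(T)\ge\frac{\sigma^2(d-2)^2\Delta_u}{512\,\varepsilon(\varepsilon+\Delta_\ell)}$$
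*with probability at least $1/6-\delta$.*

**Remark 5.** This matches the first row of Theorem 1. With one objective and a fixed baseline gap, the price is $\widetilde O(d^2/\varepsilon)$ [Yang et al., 2022]. A second objective can therefore cost an extra factor $\Delta_u/\varepsilon$.

## 5 Conclusion and Future Work

Sublinear regret under cumulative safety requires only that the optimal policy be safe. One algorithm adapts to how well that policy compares with the baseline, and its exponents are optimal among guarantees that cover all $m$.

Three questions remain open. We have not determined the exact exponents for each fixed $m\ge3$. We have not optimized the polynomial factors under (C2)–(C4), including their dependence on $W_m$. Finally, test (3) takes polynomial time for finite arm sets, but we make no efficiency claim for infinite ones.

## A Related Work

### A.1 Stochastic Linear Bandits

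Our confidence bounds and potential inequality are those of Abbasi-Yadkori et al. [2011]. The idea of playing an uncertain arm among those that survive a filter goes back to Auer [2002].

### A.2 Safety-Constrained Bandits

Testing a pessimistic budget before each play is due to Wu et al. [2016] and Kazerouni et al. [2017]. Garcelon et al. [2020] use safe arms other than the baseline, as our funded calls do. Cheng [2026] keeps a running sum of baseline-relative confidence bounds similar to $Y_t^i$. Deb et al. [2024] treat nonlinear rewards, and Moradipari et al. [2020] treat stage-wise constraints. The proof of Theorem 4 adapts the budget arguments of Wu et al. [2016] and Yang et al. [2022]. With one objective, (C1) holds automatically, so the weaker conditions do not arise.

Under adversarial long-term constraints, no-regret learning is impossible against a comparator that is feasible only over the whole horizon [Mannor et al., 2009]. It becomes possible if the comparator is feasible on every window of length $o(T)$ [Liakopoulos et al., 2019]. Condition (C4) constrains prefixes only, and our learner may never violate a constraint. Budgets that rise and fall also occur in replenishable knapsacks [Kumar and Kleinberg, 2022], where the adversarial guarantees of Bernasconi et al. [2023] are competitive ratios.

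### A.3 Multi-Objective Bandits

Hüyük and Tekin [2021] study lexicographic multi-armed bandits. We take Assumption 4, and the induction that produces $W_i$, from Xue et al. [2025; 2026]. Test (3) is a pairwise version of their multi-stage filter. The closest work is Xue et al. [2026], which introduced the model studied here.

## B Proof of Theorem 1

**Estimation and Arm Selection.**

**Lemma 1.** *With probability at least $1-\delta/2$, we have $\underline a_t^i(x)\le a_t^i(x)\le\overline a_t^i(x)$ for all $t,i,x$. For any sequence of arms, $r_t\le c\le\sqrt\Gamma$ and*
$$\sum_{s\le t}r_s(x_s)^2\le\Gamma,\qquad\sum_{s\le t}r_s(x_s)\le\sqrt{\Gamma t}.\tag{5}$$

*Proof.* Let $J_t=\log(\det V_t/4^d)$. Theorem 2 of Abbasi-Yadkori et al. [2011] states that, with probability at least $1-\delta'$,
$$\|\hat\theta_t^i-\theta_*^i\|_{V_t}\le\sigma\sqrt{J_t+2\log(1/\delta')}+2B\quad\text{for all }t.$$
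Since $\|\phi_s\|\le2$, their Lemmas 10 and 11 give $J_{T+1}\le d\log(1+T/d)$ and $\sum_{s\le T}\|\phi_s\|_{V_s^{-1}}^2\le2J_{T+1}$. Take $\delta'=\delta/(2m)$, and apply a union bound and the Cauchy–Schwarz inequality. □

We work on this event from now on. Steps 3 and 4 keep $Y_t^i\ge0$, because $\underline a_t^i(b_t)=0$. The true surplus is at least $Y_t^i$, so the cumulative constraint holds.

**Lemma 2.** *We have $x_t^*\in\mathcal C_t$, and under (C1) also $x_t^*\in\mathcal Q_t$. Every $x\in\mathcal C_t$ satisfies $g_t^i(x)\le2W_i(r_t(x)+r_t(x_t^*))$.*

*Proof.* For $x=x_t^*$, the left side of (3) is at most $-g_t^i(y)$, and the right side is at least $w\max_{j<i}g_t^j(y)$. So Assumption 4 gives (3). Under (C1), also $\overline a_t^i(x_t^*)\ge\Delta_t^i\ge0$.

Now let $x\in\mathcal C_t$ and $\eta=2r_t(x)+2r_t(x_t^*)$. Taking $y=x_t^*$ in (3) gives
$$g_t^i(x)\le\eta+w\max_{j<i}\big(\eta-g_t^j(x)\big).$$
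Suppose inductively that $g_t^j(x)\le W_j\eta$ for all $j<i$. For these $j$, Assumption 4 gives $\eta-g_t^j(x)\le\eta+wW_{j-1}\eta=W_j\eta$. Hence $g_t^i(x)\le\eta+wW_{i-1}\eta=W_i\eta$. □

In particular, the widest arm $z$ of $\mathcal C_t$ has $g_t^i(z)\le4W_ir_t(z)$. Under (C1), every arm of $\mathcal Q_t$ has gap at most $4W_ir_t(z_t)$.

**Lemma 3.** *For every $n$ and $i$, the arms returned by the first $n$ calls of RESERVE, counted from the start or from a reset, have $\underline a^i$-values summing to at least $-n\xi$.*

*Proof.* At level $l$, we have $\underline a_t^i(z_t)\ge-2r_t(z_t)\ge-2^l\xi$. Among funded calls, each return of $z_t$ follows a return with value at least $2^l\xi$. Among unfunded calls, at most a $2^{-l}$ fraction return $z_t$, and the others have value $0$. □

**Bounding the Budget.** Fix an objective and drop its superscript. The martingale difference $(I_s-q_s)(\Delta_s+\xi)$ has conditional range at most $3B$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/4$,
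$$\sum_{s=\tau+1}^t(I_s-q_s)(\Delta_s+\xi)\le3B\sqrt{\iota t}\quad\text{for all }\tau<t\le T\text{ and all objectives}.\tag{6}$$
Under (C2), $\sum_{s\le t}(1-q_s)\Delta_s$ is a submartingale with increments bounded by $2B$. So with probability at least $1-\delta/4$,
$$\sum_{s\le t}(1-q_s)\Delta_s\ge-3B\sqrt{\iota t}\quad\text{for all }t\text{ and all objectives}.\tag{7}$$
We also work on these events. The total failure probability is at most $\delta$.

**Lemma 4.** *Let round $t$ belong to stage $k$, and let $\tau$ be $0$ or the last round of an earlier stage. Suppose no proposal has been rejected in stage 3. Then*
$$Y_t-Y_\tau\ge\sum_{s=\tau+1}^t\big(\varepsilon_s+(1-q_s)\Delta_s\big)-\xi N_k(t)-H\sqrt t.\tag{8}$$
*The bound also holds with $Y_t$ replaced by the value tested in Step 3, provided no stage-3 rejection occurred before round $t$.*

*Proof.* By Lemma 2, an accepted proposal with $I_s=0$ has $\underline a_s(x_s)\ge\Delta_s-(4W_m+2)r_s(x_s)$. Lemma 3, applied stage by stage, covers the accepted proposals with $I_s=1$. There are at most two rejections, and each contributes $0\ge(1-I_s)\Delta_s-2B$. By (5),
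$$\sum_{s=\tau+1}^t\underline a_s(x_s)\ge\sum_{s=\tau+1}^t\big((1-I_s)\Delta_s-\xi I_s\big)-(4W_m+2)\sqrt{\Gamma t}-4B.$$
Now use (6) and $\sum_{s\le t}q_s\le N_k(t)$. Since (5) holds for any sequence of arms, the same argument applies if the last proposal is treated as accepted. □

For $k\le2$, taking $\tau=0$ and using $\Delta_s+\xi\le3B$ gives
$$Y_t\ge S_t-D_k(t).\tag{9}$$
In these two stages we also have
$$Y_t\ge\varepsilon t-D_k(t).\tag{10}$$
Indeed, accepted proposals satisfy (10), a rejection adds at least $\varepsilon$ to $Y$, and $D_k(t)$ is nondecreasing in both $k$ and $t$.

**Pacing.** The next lemma is the central step. It reduces all possible gap sequences to a single inequality on the schedule.

**Lemma 5.** *Let $L\ge w\Delta_u$ and $\gamma\in[0,\varepsilon]$ satisfy $L+\gamma>\varepsilon$. Put $\rho=(\Delta_u+L)/(L+\gamma-\varepsilon)>1$. Let $N$ be concave, with $N(0)=0$ and slopes in $[0,1]$. Suppose that $S_t\ge\gamma t$ and that $q_s=N(s)-N(s-1)$ for $\tau<s\le t$. Then*
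$$\max\{S_\tau,\varepsilon\tau\}+\sum_{s=\tau+1}^t\big(\varepsilon_s+(1-q_s)\Delta_s\big)\ge\mathcal LN(t):=\gamma t+LN(t)-(\Delta_u+L)N(t/\rho).$$

*Proof.* Let $p\in[0,1]$ be a supergradient of $N$ at $t/\rho$, and write
$$\varepsilon_s+(1-q_s)\Delta_s=(1-p)(\varepsilon_s+\Delta_s)+p\varepsilon_s-(q_s-p)\Delta_s.$$
The maximum in the statement is at least $(1-p)S_\tau+p\varepsilon\tau$. So the left side of the claim is at least
$$(1-p)\gamma t+p\varepsilon t-\int_\tau^t(N'(u)-p)\Delta_{\lceil u\rceil}\,du.$$
By (2), the integrand is at most $\Delta_u(N'-p)_++L(p-N')_+$. This bound is nonnegative, so we may integrate it over all of $[0,t]$. By concavity, that integral equals
$$\Delta_u\big(N(t/\rho)-pt/\rho\big)+L\big(p(t-t/\rho)-N(t)+N(t/\rho)\big).$$
After substitution, the coefficient of $pt$ is $\varepsilon-\gamma-L+(\Delta_u+L)/\rho=0$. What remains is $\mathcal LN(t)$. □

**Lemma 6.** *(a) For $\gamma=\varepsilon$ and $L=w\Delta_u$, we have $\mathcal LN_2(t)\ge2\xi t$ whenever $t>\tau_2$.*

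*(b) For $\gamma=0$ and a suitable $L$ allowed by Lemma 5, we have $\mathcal LN_3(t)\ge2\xi N_3(t)$ whenever $t>\tau_3$.*

*Proof.* (a) Here $\rho=1+1/w$, $(\Delta_u+L)/\rho=L$ and $L\log\rho=\varepsilon\log\Psi$. Therefore
$$\mathcal Lf(t)=\varepsilon t-\frac{Lt\log\rho}{1+(\log\Psi)/(1-\zeta)}\ge\zeta\varepsilon t=2\xi t.$$
For $\tau_2<t\le\rho\tau_2'$, we have $N_2(t)\ge f(t)$ and $N_2(t/\rho)\le f(t/\rho)$. Hence $\mathcal LN_2(t)\ge\mathcal Lf(t)$. Beyond $\rho\tau_2'$, the function $\mathcal LN_2$ increases with slope $\varepsilon\ge2\xi$.

(b) For $L>\varepsilon$, define $\beta_0\in(0,1)$ by $\rho^{\beta_0}=(\Delta_u+L)/L$. Then $\rho^{\beta_0-1}=1-\varepsilon/L$. If $w\Delta_u>\varepsilon$, take $L=w\Delta_u$. Otherwise take $L>\varepsilon$ so close to $\varepsilon$ that $\beta_0\le1/2$.

In both cases $\beta_0\le\beta$, so $\bar\beta-\beta_0\ge\zeta(1-\beta_0)$. For $t>\tau_3$, we have $N_3(t/\rho)\le\rho^{-\bar\beta}N_3(t)$. Therefore
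$$\frac{\mathcal LN_3(t)}{N_3(t)}\ge L\big(1-\rho^{\beta_0-\bar\beta}\big)\ge L\big(1-(1-\varepsilon/L)^\zeta\big)\ge\zeta\varepsilon=2\xi.\qquad\square$$

**Lemma 7.** *No proposal is rejected in stage 1 under (C2), in stage 2 under (C3), or in stage 3 under (C4).*

*Proof.* Consider a round $t$ of the stage $k$ in question, with no earlier rejection in that stage. Let $\tau$ be the last round of the preceding stage, or $0$ if $k=1$. Write $Y_t$ for the tested value.

First, $Y_t\ge\varepsilon t-D_k(t)$. For $k=1$, inequalities (7) and (8) give the stronger bound
$$Y_t\ge\varepsilon t-\xi N_1(t)-2H\sqrt t.\tag{11}$$
For $k=2$, use (9) and the fact that (C3) implies $S_t\ge\varepsilon t$. For $k=3$ there is nothing to prove.

It remains to show $Y_t\ge0$. If $t\le\tau_k$, every round of the stage so far has called RESERVE. Lemma 3 then gives $Y_t\ge Y_\tau+(\varepsilon-\xi)(t-\tau)\ge0$.

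Now let $t>\tau_k$. For $k=1$, inequality (11) gives $Y_t\ge(\varepsilon-2\xi)t\ge0$. For $k\ge2$, inequalities (9) and (10) give $Y_\tau\ge\max\{S_\tau,\varepsilon\tau\}-D_{k-1}(t)$. Combining this with (8) and Lemma 5,
$$Y_t\ge\mathcal LN_k(t)-\xi N_k(t)-3BN_{k-1}(t)-3H\sqrt t.$$
Let $X=t$ if $k=2$, and $X=N_3(t)$ if $k=3$. In both cases $X\ge\sqrt{\tau_kt}\ge\tau_k$. By Lemma 6, the first two terms sum to at least $\xi X$. The choice of the $\tau_k$ gives
$$3BN_{k-1}(t)\le\xi\tau_k/2\le\xi X/2,\qquad 3H\sqrt t=\xi\sqrt{\tau_1t}/2\le\xi X/2.$$
Hence $Y_t\ge0$. □

**Regret under (C2)–(C4).** Let $k$ be the stage named in Lemma 7. The algorithm never passes stage $k$, and it rejects at most twice. Lemmas 2 and 3, together with (5) and (6), give
$$\begin{aligned}R^i(T)&\le4W_i\sqrt{\Gamma T}+\sum_tI_t(\Delta_t^i+\xi)+4B\\&\le4W_i\sqrt{\Gamma T}+3B\sqrt{\iota T}+4B+3BN_k(T).\end{aligned}$$
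Since $T^\zeta=e$ and $1-\bar\beta=(1-\zeta)(1-\beta)\le1/2$,
$$N_1(T)\le\tau_1,\qquad N_2(T)\le T^\zeta(\tau_2')^{1-\zeta}\le e\tau_2\Psi,\qquad N_3(T)\le\frac{36eBH}{\xi^2}\Psi^{1-\beta}T^\beta.$$

To bound $\Psi^{1-\beta}$, put $L=w\Delta_u$. If $\varepsilon\le L/2$, then in the notation of Lemma 6(b),
$$(1-\beta)\log\Psi\le\frac L\varepsilon(1-\beta_0)\log\rho=\frac L\varepsilon\log\frac L{L-\varepsilon}\le\log4.$$
Otherwise Bernoulli's inequality gives $\Psi^{1/2}\le1+\Delta_u/(2\varepsilon)$. In both cases $\Psi^{1-\beta}\le4+\Delta_u/\varepsilon$. As $H=\widetilde O(W_md)$, the last three rows of the table follow.

**Regret under (C1).** Condition (C2) holds, so no proposal is rejected and no counter is reset. A call at level $l\ge1$ has $2^l\xi/4<r_t(z_t)\le2^l\xi/2$. In particular, $2^l\xi<4c$. There are three kinds of rounds.

*Rounds that play a widest arm.* By Lemma 2 and (5), these cost at most $4W_i\sqrt{\Gamma T}$.

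*Rounds that play $v_t$.* At level $l$, such a round costs at most $2W_i2^l\xi$. The next funded call at that level, in round $t'$ say, plays $z_{t'}$. So the cost is at most $8W_ir_{t'}(x_{t'})$. At most one round per level has no next call. The total is at most $8W_i\sqrt{\Gamma T}+16W_ic$, which is at most $12W_i\sqrt{\Gamma T}$ because $T\ge16$.

*Remaining rounds.* These play $b_t$ in an unfunded call at some level $l\ge1$. Since $x_t^*\in\mathcal Q_t$ fails the funding test,
$$\min_j\Delta_t^j<2^l\xi+2r_t(x_t^*)\le2^{l+1}\xi.$$
Hence $\Delta_t^i\le\kappa^i(\varepsilon+2^{l+1}\xi)$. By (5), the unfunded calls at level $l$ play $z_t$ at most $16\Gamma/(2^l\xi)^2$ times, and this number is at least $1$. So there are at most $32\Gamma/(2^l\xi^2)$ such calls.

Summing over the levels gives
$$R^i(T)\le16W_i\sqrt{\Gamma T}+32\kappa^i\Gamma\Big(\frac\varepsilon{\xi^2}+\frac{2\log_2(4c/\xi)}\xi\Big).$$
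Since $\xi=\varepsilon/(2\log T)$, this is the first row of the table. □

## C Proof of Proposition 1

Work on the event of Lemma 1. In this proof, $z_t$ is the widest arm of $\mathcal C_t$, and omitted superscripts refer to objective 2. Put $\omega=4W_2+2$, $\eta=\varepsilon/(2\omega)$ and $K=\lceil2B/\varepsilon\rceil$. Call round $t$ *wide* if $r_t(z_t)>\eta$, and *narrow* otherwise.

**Wide Rounds.** The algorithm plays $z_t$ in every $K$-th wide round, and $b_t$ in the other wide rounds. Advantages are at least $-2B$, so these rounds satisfy both constraints on their own. By (5), their number $U$ is at most $K(1+\Gamma/\eta^2)=\widetilde O((W_2d)^2\varepsilon^{-3})$.

**Narrow Rounds.** The algorithm keeps an account, initially $0$, and computes $h_t=\varepsilon_t+\underline a_t(z_t)$. If adding $h_t$ leaves the account nonnegative, it plays $z_t$ and adds $h_t$. Otherwise it *refuses*: it plays $b_t$ and adds $\varepsilon_t$. This keeps objective 2 safe. Objective 1 is safe because $a_t^1(z_t)\ge\Delta_t^1-4\eta\ge-\varepsilon$.

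**Conclusion.** Let $t$ be the round of the last of $n\ge1$ refusals. Every refusal has $h_s<0$, so it adds at least $h_s+\varepsilon$ to the account. The failed test in round $t$ therefore implies
$$(n-1)\varepsilon+\sum_{s\le t\text{ narrow}}h_s<0.$$
Lemma 2 gives $h_s\ge\varepsilon_s+\Delta_s-\omega r_s(z_s)$. Each wide round contributes at most $3B$ to $S_t$. Use (5) for the played arms, and $\omega r_s(z_s)\le\varepsilon/2$ for the refused ones. This gives
$$n\varepsilon/2\le\varepsilon+3BU+\omega\sqrt{\Gamma t}-S_t.$$
Under (C4), the last two terms sum to at most $\omega\sqrt{\Gamma T}$. Under (C3), we have $S_t\ge\varepsilon t$, so they sum to at most $\omega^2\Gamma/(4\varepsilon)$. Finally, $R^i(T)\le4W_i\sqrt{\Gamma T}+\Delta_u(U+n)$. □

## D Proof of Theorem 2

On the event of Lemma 1, we have $a_t^i(z_t)\ge-2r_t(z_t)$. So $a_t^i(x_t)=\lambda_ta_t^i(z_t)\ge-\varepsilon$, which proves safety.

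By Lemma 2 and (5), the rounds with $\lambda_t=1$ cost at most $4W_i\sqrt{\Gamma T}$. A round with $\lambda_t<1$ has $r_t(x_t)=\varepsilon/2$, so (5) allows at most $4\Gamma/\varepsilon^2$ such rounds. Each costs $\Delta_t^i-a_t^i(x_t)\le\Delta_u+\varepsilon$. □

## E Proof of Theorem 3

Take $\gamma=0$ for part (a) and $\gamma=\varepsilon$ for part (b). Put
$$G=\Delta_u,\quad L=vG,\quad M=m-1,\quad u=\frac{L+\gamma-\varepsilon}{G+\varepsilon-\gamma}\in(0,v],\quad\nu=\varrho(v),\quad\rho=\varrho(u).$$

**The Instance.** Each round offers the baseline, whose means all equal $\mu_\ell$, and one other arm. Phase $0$ consists of the first $t_0=\lceil1/\alpha\rceil-1\ge1$ rounds. In this phase the other arm has advantage $G$ on every objective.

Phase $k\ge1$ ends at $t_k=t_{k-1}+\ell_k$ and has *target* objective $j(k)=2+(k\bmod M)$. Its length is $\ell_k=\lceil s_k/u\rceil$, where
$$s_k=\begin{cases}t_{k-1},&k\le M,\\ \ell_{k-1}+\dots+\ell_{k-M+1},&k>M.\end{cases}$$
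Thus $s_k$ counts the rounds since $j(k)$ was last the target, or since the start. In phase $k$, the other arm has advantage $-L_k$ on the target and $G$ on all other objectives, where
$$(L_k+\gamma-\varepsilon)\ell_k=(G+\varepsilon-\gamma)s_k.$$
The choice of $\ell_k$ gives $0<L_k\le L$.

The other arm is always optimal, and Assumption 4 holds because $L_k\le wG$. The sum $S_t^j-\gamma t$ increases while $j$ is not the target, and decreases linearly to $0$ while it is. Hence (C4) holds when $\gamma=0$, and (C3) holds when $\gamma=\varepsilon$. Moreover,
$$S_{t_k}^{j(k)}=\gamma t_k.\tag{12}$$

To realize these means, take an orthonormal basis $\mathbf e_0,\dots,\mathbf e_m$ and let the baseline be $\mathbf e_0/2$. The other arm is $\frac12(\mathbf e_0+\mathbf e_1)$ in phase $0$, and $\frac12\big(\mathbf e_0+\mathbf e_1+\frac{G+L_k}{G+L}\mathbf e_{j(k)}\big)$ in phase $k$. Set
$$\theta_*^1=2(\mu_\ell\mathbf e_0+G\mathbf e_1),\qquad\theta_*^j=\theta_*^1-2(G+L)\mathbf e_j\quad(j\ge2).$$
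These parameters have norm at most $2\sqrt5<5$.

**Forced Baseline Rounds.** Consider the same arm sets with every parameter equal to $2\mu_\ell(\mathbf e_0-\mathbf e_1)$. There the other arm has mean zero and the baseline is optimal, so all assumptions and conditions hold. Leaving the baseline for the first time in a round $t<1/\alpha$ violates the constraint.

A $\delta$-safe algorithm therefore plays the baseline throughout phase $0$ with probability at least $1-\delta$. Baseline observations have the same law in both instances, so the same is true in ours. With probability at least $1-2\delta$, this happens and the constraint holds. The rest of the proof is deterministic.

**The Cascade.** Let $n_l$ count the baseline plays in phase $l$, so $n_0=t_0$. Put $\psi_h=-L$ if $M$ divides $h$, and $\psi_h=G$ otherwise. The learner's surplus equals $S_t^j$ minus the sum of $\Delta_s^j$ over its baseline rounds. By (12) and $L_l\le L$, safety on objective $j(k)$ at time $t_k\le T$ implies
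$$Gn_0+\sum_{l=1}^k\psi_{k-l}\,n_l\le\gamma t_k.\tag{13}$$

Fix $K$ with $t_K\le T$. Multiply (13) by $\nu^{-k}$ and sum over $k=1,\dots,K$. The definition of $\nu$ gives $\sum_{h=0}^{M-1}\nu^{-h}\psi_h=0$, and so $\sum_{h\ge0}\nu^{-h}\psi_h=0$. For $l\ge1$, the coefficient of $n_l$ is therefore
$$-\sum_{k>K}\nu^{-k}\psi_{k-l}\ge-\frac{G\nu^{-K}}{\nu-1}.$$
The coefficient of $n_0$ is $G(1-\nu^{-K})/(\nu-1)$. Each baseline play costs $G$ on objective 1, so rearranging gives
$$\frac{R^1(T)}G\ge\sum_{l=0}^Kn_l\ge\nu^K\Big(t_0-\frac{\gamma(\nu-1)}G\sum_{k=1}^K\nu^{-k}t_k\Big).\tag{14}$$

**Bounding the Phase Lengths.** Summing the geometric series that defines $\rho$ gives
$$u(\rho-1)=1-\rho^{-(m-2)}.\tag{15}$$
In particular, $\rho<\rho_\infty:=1+1/u$. Put
$$a=\frac u{M-1-u},\qquad A=\Big(\frac{\rho_\infty}\rho\Big)^{M-1}\Big(\frac{t_0}u+1+a\Big).$$
We claim that $\ell_k+a\le A\rho^{k-1}$ for all $k\ge1$.

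For $k\le M$, we have $\ell_k\le(t_{k-1}+u)/u$, and hence $t_k+u\le\rho_\infty(t_{k-1}+u)$. This gives $\ell_k\le\rho_\infty^{k-1}(t_0/u+1)$, which proves the claim for these $k$. For $k>M$, the choice of $a$ gives $\ell_k+a\le u^{-1}\sum_{h=1}^{M-1}(\ell_{k-h}+a)$. The claim then follows by induction and the definition of $\rho$.

By (15), $A/(\rho-1)\ge t_0$. Summing the phase lengths therefore gives
$$t_k\le A\rho^k/(\rho-1).\tag{16}$$

**Conclusion.** (a) If $T<t_0$, then $R^1(T)=GT$. Otherwise take the largest $K$ with $t_K\le T$. Then (14) gives $R^1(T)\ge G\nu^K$, while (16) gives $T<A\rho^{K+1}/(\rho-1)$. Since $\nu=\rho^{\beta_m}$, the claim follows.

(b) Here $u=v$ and $\rho=\nu$. With $K^*=Gt_0/(\varepsilon A)$, inequalities (14) and (16) give $R^1(T)\ge Gt_0\nu^K(1-K/K^*)$. Take $K=\lfloor K^*\rfloor-1$. Then $R^1(T)\ge Gt_0\nu^K/K^*$ whenever $T\ge A\nu^K/(\nu-1)$.

As $\alpha\to0$, we have $t_0\to\infty$ and $t_0/A\to v(\nu/\rho_\infty)^{m-2}$. Hence $K\log\nu=(\chi_m+o(1))G/\varepsilon$. The quantities $t_0$, $A$ and $K^*$ are all of order $1/\alpha$, so (b) follows.

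Finally, $\varrho(u)$ increases with $m$. By (15), it converges to $1+1/u$ exponentially fast. Substituting into $\beta_m$ and $\chi_m$ gives both stated limits. □

## F Proof of Theorem 4

**The Instance.** Let $p=d-2$. The baseline is $\frac12(1,0,\mathbf 0)$, and the other arms are $x_u=\frac12(1,1,u/\sqrt p)$ for $u\in\{\pm1\}^p$. For a hidden $s\in\{\pm1\}^p$, set
$$\theta_*^1=2(\mu_\ell,\Delta_u,\mathbf 0),\qquad\theta_*^2=2\big(\mu_\ell,\ \Delta_\ell-4\gamma,\ 4\gamma s/\sqrt p\big).$$
The advantages of $x_u$ are $\Delta_u$ and $\Delta_\ell-8\gamma h(u)$, where $h(u)$ is the fraction of coordinates in which $u$ and $s$ differ. The arm $x_s$ is best on both objectives, so Assumptions 1–4 and (C1) hold.

**Bounding the Information.** Let $n=\lfloor\sigma^2p^2/(256\gamma^2)\rfloor\ge1$. Let $\bar h$ be the average of $h$ over the first $n$ non-baseline plays. If there are fewer than $n$ such plays, append plays of a fixed arm after round $T$.

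Flipping one coordinate of $s$ changes the second mean of each $x_u$ by $8\gamma/p$ and leaves all other means unchanged. So the laws of the history up to the $n$-th such play have KL divergence at most $32n\gamma^2/(p\sigma)^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

For uniform $s$, each coordinate of each of these plays is therefore wrong with probability at least $3/8$. Hence some $s$ has $\mathbb E\bar h\ge3/8$. Since $\bar h\le1$, this gives $\Pr(\bar h\ge1/4)\ge1/6$.

**Conclusion.** With probability at least $1/6-\delta$, we have $\bar h\ge1/4$ and the constraint holds. If the $n$-th non-baseline play occurs in a round $t\le T$, safety on objective 2 gives $\varepsilon t+n(\Delta_\ell-2\gamma)\ge0$. This means $t-n\ge n\gamma/\varepsilon$. Otherwise there are at least $T-n\ge n\gamma/\varepsilon$ baseline plays.

In both cases,
$$R^1(T)\ge\frac{\Delta_un\gamma}\varepsilon\ge\frac{\sigma^2p^2\Delta_u}{512\,\varepsilon\gamma}.\qquad\square$$
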